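# Regularized Contextual Bandits: Minimax Rates for Every Convex Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic contextual bandits with $\beta$-Hölder losses on $[0,1]^d$ and a convex regularization of the policy. For $\beta\le1$, Fontaine, Berthet and Perchet proved a fast rate, up to logarithms, for strongly convex regularizations whose optimal policy avoids the boundary of the simplex. We determine the minimax rate for every $\beta>0$ and every convex function on the simplex, in the worst case over an added linear term. Our bounds match up to a factor that depends neither on the horizon $T$ nor on the regularization. They give a necessary and sufficient condition for the fast rate $T^{-2\beta/(2\beta+d)}$, and a continuum of slower rates. For the squared Euclidean distance to a baseline policy, the rate is $T^{-2\beta/(3\beta+d)}$.

## 1 INTRODUCTION AND RELATED WORK

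In a contextual bandit problem, an agent repeatedly observes a context, pulls one of $K$ arms, and sees the loss of that arm alone. When the mean losses are $\beta$-Hölder in a $d$-dimensional context, the regret per round is of order $T^{-\beta/(2\beta+d)}$. See Rigollet and Zeevi (2010) and Perchet and Rigollet (2013) for $\beta\le1$, and Hu et al. (2022) for smoother losses.

Fontaine et al. (2019), building on Berthet and Perchet (2017), added a convex penalty that keeps the policy near a baseline. For $\beta\le1$ they proved the slow rate $(T/\log T)^{-\beta/(2\beta+d)}$ for smooth penalties. They obtained the fast rate $(T/\log^2T)^{-2\beta/(2\beta+d)}$ when the penalty is also strongly convex and the optimal policy gives every arm a probability bounded away from zero. They also derived intermediate rates for an entropy with a context-dependent weight.

Later work has concentrated on the Kullback–Leibler (KL) penalty. Zhao et al. (2025) proved logarithmic cumulative regret for classes of small eluder dimension. Ji et al. (2026) gave nearly matching bounds without contexts. Wang et al. (2026) removed the eluder dimension at a price exponential in the inverse weight of the penalty. For general strongly convex penalties, Lee et al. (2026) obtained fast rates in a parametric preference model under a coverage assumption. These results do not identify the rate of a general penalty in the nonparametric problem.

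Our main contribution is a formula for this rate. It compares the convexity of the penalty with a divergence of order $(2\beta+d)/(\beta+d)$, and requires no differentiability, strong convexity or interior optimum. The analysis removes the logarithms of $T$ from the slow and fast rates of Fontaine et al. and extends them to all $\beta>0$. It also shows that strong convexity alone does not give the fast rate. Which penalties do give it depends on the context space: $\sum_k u_k^{3/2}$ does so exactly when $d\ge2\beta$.

Our algorithm uses the epoch scheme of Agarwal et al. (2014) and Simchi-Levi and Xu (2022), with their comparison of true and estimated regrets. Its exploration policy comes from a minimax argument, as in Dudík et al. (2011), and is close to the exploitative designs of Qin and Zhang (2026). Their designs are computed context by context for a squared error. Ours couples all contexts and controls the error to the power $2+d/\beta$.

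Section 2 sets up the problem and Section 3 gives the algorithm. Upper bounds are in Section 4 and lower bounds in Section 5. Proofs are in the appendices.

## 2 PROBLEM SETTING AND DEFINITIONS

### 2.1 Problem Description

Let $K\ge2$, and let $\Delta^K$ be the simplex, with vertices $e_1,\dots,e_K$. The pairs $(X_t,Y_t)$ are i.i.d., with $X_t$ uniform on $\mathcal X=[0,1]^d$, $Y_t\in[0,1]^K$ and $\mathbb E[Y_t\mid X_t]=\mu(X_t)$. The agent sees $X_t$, draws an arm $\pi_t\sim p_t(X_t)$, and observes $Y_t^{(\pi_t)}$. The *policy* $p_t:\mathcal X\to\Delta^K$ is chosen from the past.

**Assumption 1 ($\beta$-Hölder).** The constants $\beta,L_\beta>0$ are known. Each $\mu_k$ belongs to the class $\mathcal H$ of functions $f:\mathcal X\to[0,1]$ such that, for every $x$, some polynomial $P$ of degree less than $\beta$ satisfies $|f(y)-P(y)|\le L_\beta\|y-x\|_2^\beta$ for all $y\in\mathcal X$.

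**Assumption 2.** The regularization $\rho:\Delta^K\times\mathcal X\to(-\infty,+\infty]$ is known and Borel. Each $\rho(\cdot,x)$ is convex and lower semicontinuous, with nonempty domain $\mathcal U_x$.

Any weight $\lambda(x)$ is included in $\rho$. Pointwise minimizers can be chosen measurably (Rockafellar and Wets, 1998, Chapter 14). Let $p^\star(x)$ minimize $\langle\mu(x),u\rangle+\rho(u,x)$, and define the gap and the excess loss by
$$G_x(u)=\langle\mu(x),u-p^\star(x)\rangle+\rho(u,x)-\rho(p^\star(x),x),\qquad \mathcal E(p)=\int_{\mathcal X}G_x(p(x))\,dx .$$

**Definition 1.** The regret of the average policy and the average regret are
$$\bar R(T)=\mathbb E\,\mathcal E\Big(\frac1T\sum_{t\le T}p_t\Big),\qquad R(T)=\frac1T\sum_{t\le T}\mathbb E\,\mathcal E(p_t).$$

By convexity, $\bar R\le R$. We prove upper bounds on $R$ and lower bounds on $\bar R$. Fontaine et al. evaluate $\mathcal E$ at the empirical frequencies of the arms on a grid of bins, and $\bar R$ is the grid-free version of that criterion. Proposition 5 transfers our upper bounds to their criterion in the setting of their fast rate.

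Throughout, $C$ and $c$ are positive constants depending only on $\beta,d,L_\beta$. The symbols $\mathcal O$ and $\asymp$ refer to the dependence on the sample size. We set
$$q=2+\frac d\beta,\qquad r=\frac q{q-1}=\frac{2\beta+d}{\beta+d},\qquad s=\frac2{2-r}=2+\frac{2\beta}d .$$
Then $1<r<2$, $q(r-1)=r$, $rs=2+4\beta/d$ and $s/(s+q-1)=2/q$. The slow rate is $T^{-1/q}$ and the fast rate is $T^{-2/q}$.

### 2.2 Examples of Regularizations

Fontaine et al. observed that the KL divergence and the squared distance to a baseline policy both have the form
$$\rho(u,x)=H(u)+\langle z(x),u\rangle+z_0(x),$$
where the baseline enters only through $z$ and $z_0$. We therefore seek the rate attached to $H$, uniformly over the linear term.

A useful family is $H_\theta(u)=\sum_kf_\theta(u_k)$ with $f_\theta''(t)=t^{\theta-2}$ and $0\le\theta\le2$. It contains the log-barrier ($\theta=0$), the negative entropy ($\theta=1$) and half the squared norm ($\theta=2$). Assumption 2 also allows nonsmooth penalties and hard convex constraints.

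### 2.3 The Modulus of a Regularization

For $u,v\in\mathcal U_x$, with $0/0=0$, let
$$J_x(u,v)=\rho(u,x)+\rho(v,x)-2\rho\Big(\frac{u+v}2,x\Big),\qquad D(u,v)=\sum_{k}\frac{|u_k-v_k|^r}{(u_k+v_k)^{r-1}} .$$
The function $D$ is a Puri–Vincze divergence (see Kafka et al., 1991). It satisfies $D(u,v)\le\|u-v\|_1\le2$.

**Definition 2.** For real $\delta,n>0$, let
$$\psi_x(\delta)=\sup_{u,v\in\mathcal U_x}\{\delta D(u,v)-J_x(u,v)\},\qquad \psi(\delta)=\int_{\mathcal X}\psi_x(\delta)\,dx,$$
$$\Psi(n)=\inf_{\delta>0}\Big\{\psi(\delta)+\frac{\delta^{1-q}}n\Big\}.$$

These quantities are unchanged when an affine term is added to $\rho$. The function $\psi$ is convex, continuous and nondecreasing, with $0\le\psi(\delta)\le2\delta$.

The divergence $D$ arises from Young's inequality $AB\le A^r+B^q$. Applied to each coordinate, it gives, for $a,\delta>0$ and $w\in\mathbb R_+^K$,
$$a\sum_kw_k|u_k-v_k|\le a^r\delta D(u,v)+\delta^{1-q}\sum_k(u_k+v_k)w_k^q.\tag{1}$$

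The following lemma adapts the quadratic scaling of moduli of convexity (see Zălinescu, 1983).

**Lemma 1.**

(i) For $u,v\in\mathcal U_x$ and an integer $N\ge1$, the segment $[u,v]$ contains points $u',v'$ with $v'-u'=(v-u)/N$ and $J_x(u',v')\le J_x(u,v)/N^2$.

(ii) For $a\ge1$, we have $\psi_x(a\delta)\le2^{s+2}a^s\psi_x(\delta)$ and $\Psi(n/a)\le2^{s+2}a^{2/q}\Psi(n)$.

## 3 ALGORITHM

### 3.1 Idea of the Algorithm

Playing a policy $p$ for $n$ rounds samples arm $k$ with intensity $\nu=np_k$, which may be very irregular. We measure the resulting precision by the best linear estimator, as in Donoho (1994):
$$W_\nu(x)^2=\inf_{\omega\in L^1(\mathcal X)}\Big\{\sup_{f\in\mathcal H}\Big(\int\omega f-f(x)\Big)^2+\int\frac{\omega^2}\nu\Big\}.\tag{2}$$

Given an estimate $\hat\mu$, let $\hat G_x$ be the gap computed with $\hat\mu$ in place of $\mu$. For a policy $p$ and parameters $n,\delta$, put
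$$b_k^p(x)=\delta^{1-q}W_{np_k}(x)^q,\qquad g^p(x)=\max_{u\in\mathcal U_x}\{\langle u,b^p(x)\rangle-\hat G_x(u)\}\ge0,$$
$$V(p)=\int_{\mathcal X}\big(\hat G_x(p(x))+g^p(x)\big)\,dx .$$
A policy with small $V(p)$ has a small estimated regret. It also collects enough data to evaluate every other policy that looks good.

Let $M$ be the smallest odd integer with $M\ge\max(\log_2K,\,rs+1)$, and let $C_0$ be the constant of Proposition 1 below.

> **Algorithm 1.** The input is a sequence $\delta_m>0$. Set $\hat\mu^0_k\equiv1/2$. For each epoch $m=0,1,\dots$, with $n=2^m$, $\delta=\delta_m$ and $\hat\mu=\hat\mu^m$:
>
> 1. Choose a policy $p=p^m$ with $V(p)\le2C_0K\delta^{1-q}/n$.
> 2. Play $p$ for $M$ blocks of $n$ rounds.
> 3. For each $k$ and $x$, take a kernel $\omega$ attaining (2) for $\nu=np_k$ within a factor 2. In each block, compute
> $$\sum_t\frac{\omega(X_t)}{np_k(X_t)}\,\mathbf 1\{\pi_t=k\}\,Y_t^{(k)} .$$
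> 4. Let $\hat\mu^{m+1}_k(x)$ be the median of these $M$ numbers, clipped to $[0,1]$.

By default, $\delta_m$ attains the infimum defining $\Psi(2^m/K)$. This infimum is attained unless $\psi\equiv0$, in which case almost every $\mathcal U_x$ is a single point and there is nothing to learn. The algorithm does not use $T$.

### 3.2 Estimation and Exploration Errors

Rates that depend on the design are familiar in regression (Gaïffas, 2009). We need an integrated bound that holds for every design, with no logarithmic loss.

**Proposition 1.** There is $C_0=C_0(\beta,d,L_\beta)$ such that every bounded measurable $\nu\ge0$ satisfies $\int\nu W_\nu^q\le C_0$.

This bound makes the exploration step feasible.

**Proposition 2.** A policy satisfying Step 1 always exists.

The median device of Nemirovsky and Yudin (1983) then controls the estimation error.

**Proposition 3.** In epoch $m$, let $Z(x)\ge1$ be the smallest number such that $|\hat\mu_k^{m+1}(x)-\mu_k(x)|\le Z(x)W_{np_k}(x)$ for all $k$. Conditionally on the earlier epochs, $\mathbb E\,Z(x)^{rs}\le C$ for every $x$.

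## 4 CONVERGENCE RATES

### 4.1 General Rate

The first bound allows any tuning, and involves the regularization only through the gaps $G_x$.

**Proposition 4.** Suppose that deterministic measurable functions $\varphi_m\ge0$ satisfy
$$a\delta_mD(u,p^\star(x))\le G_x(u)+a^s\varphi_m(x)\qquad\text{for all }a\ge1,\ x\in\mathcal X,\ u\in\mathcal U_x.\tag{3}$$
Let $\gamma_m=\int\varphi_m+K2^{-m}\delta_m^{1-q}$. For $T\ge M$, Algorithm 1 satisfies
$$R(T)\le\frac{CM}T\sum_{m:\,2^m\le2T/M}2^m\gamma_m .$$

Together with Lemma 1, this gives the main upper bound.

**Theorem 1 (General rate).** Under Assumptions 1 and 2, Algorithm 1 with the default tuning satisfies, for all $T\ge M$,
$$R(T)\le C\,\Psi\Big(\frac T{K\log K}\Big).$$

The constant does not depend on $\rho$, $K$ or $T$.

### 4.2 Slow, Fast and Intermediate Rates

**Corollary 1.** Let $T\ge M$ and $\varepsilon=(K\log K/T)^{\beta/(2\beta+d)}$. The default tuning is used except in (d).

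(a) For every $\rho$, we have $R(T)\le C\varepsilon$.

(b) If $\rho(u,x)=\lambda\,\mathrm{KL}(u\,\|\,p^\circ(x))$ with $\lambda>0$ and any baseline $p^\circ$, then $R(T)\le C\min(\varepsilon,\varepsilon^2/\lambda)$.

(c) If every $\rho(\cdot,x)$ is $\zeta$-strongly convex, then $R(T)=\mathcal O(T^{-2\beta/(3\beta+d)})$.

(d) If in addition $\inf_{x,k}p_k^\star(x)=\eta>0$, the tuning $\delta_m=2^{-m/(s+q-1)}$ gives $R(T)=\mathcal O(T^{-2\beta/(2\beta+d)})$.

(e) Let $\rho(u,x)=\lambda(x)\sum_ku_k\log u_k$ with $\lambda\ge0$. If $\mathbb P(\lambda(X)<t)\le At^{\alpha_0}$ for small $t$, where $0<\alpha_0<s-1$, then $R(T)=\mathcal O(T^{-(1+\alpha_0)/(q+\alpha_0)})$.

Parts (a) and (d) are the slow and fast rates of Fontaine et al., without logarithms of $T$, without smoothness of $\rho$, and for all $\beta>0$. Part (b) replaces their constant, which is exponential in $1/\lambda$ for the entropy, by $1/\lambda$. It is the nonparametric counterpart of the two regimes of Ji et al. (2026).

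Their intermediate rate has exponent $(1+\alpha)/q$, for $0<\alpha<1$ and $q\ge3$. It assumes margin conditions of order $6\alpha$ on both $\lambda$ and the distance of $p^\star$ to the boundary. Part (e) uses only the first condition. It gives the larger exponent $(1+6\alpha)/(q+6\alpha)$ if $6\alpha<s-1$, and any exponent below $2/q$ otherwise. We do not claim that (e) is optimal.

**Proposition 5.** Let $\beta\le1$, and let $\rho$ be independent of $x$, $\zeta$-strongly convex, and differentiable with $S$-Lipschitz gradient. Let $\tilde p_T$ be the empirical frequencies of the arms on a regular grid of $B^d$ bins, chosen arbitrarily on empty bins. Every algorithm satisfies
$$\mathbb E\,\mathcal E(\tilde p_T)=\mathcal O\big(R(T)+B^{-2\beta}+B^d/T\big),$$
with a constant independent of $B$ and $T$.

For $B\asymp T^{1/(2\beta+d)}$, the extra terms are of order $T^{-2\beta/(2\beta+d)}$. The factor $\log^2T$ can thus be removed under the original criterion as well.

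## 5 LOWER BOUNDS

A reduction to regression cannot give rates slower than $T^{-2/q}$ for strongly convex penalties, because it ignores the cost of sampling an arm. The next proposition includes this cost in the hypercube construction of Rigollet and Zeevi (2010).

**Proposition 6.** Let $\rho(\cdot,x)=F$ with $\min F=0$. Suppose that $u,v\in\Delta^K$, an arm $k$ and $w\in(0,1/4]$ satisfy
$$\ell:=v_k-u_k>0,\qquad\max(F(u),F(v))\le w\ell/4,\qquad Tv_kw^q\le4^{s+1}.$$
Then every algorithm has $\bar R(T)\ge cw\ell$ on some instance satisfying Assumption 1.

For example, take $F=\|\cdot-e_2\|_2^2$, the squared distance to a deterministic baseline. Choose $w=\frac14T^{-1/(q+1)}$, $\ell=w/8$, $k=1$, $u=e_2$ and $v=(1-\ell)e_2+\ell e_1$. This gives
$$\bar R(T)\ge c\,T^{-2\beta/(3\beta+d)}.$$
So Corollary 1(c) is tight for one fixed smooth and strongly convex penalty, and the interior assumption in the fast rate cannot be dropped.

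Now let $H$ be any lower semicontinuous convex function on $\Delta^K$ whose domain has at least two points. Let $J,\psi,\Psi$ be associated with $\rho=H$. Since $\psi(\delta)>0$ for large $\delta$, Lemma 1 gives $\psi(1)>0$. Define
$$\mathcal R_H(T)=\sup_{z\in\mathbb R^K}\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}R(T),\qquad\text{where }\rho=H+\langle z,\cdot\rangle .$$

**Theorem 2 (Minimax rate).** For every such $H$ and every $T\ge\max(M,1/\psi(1))$,
$$c\,K^{-2}\,\Psi(T)\ \le\ \mathcal R_H(T)\ \le\ C\,(K\log K)^{2/q}\,\Psi(T).$$
The same bounds hold with $\bar R$ in place of $R$, and when $z$ may depend on the context.

**Corollary 2.** Fix $K$.

(a) We have $\mathcal R_H(T)\asymp T^{-2\beta/(2\beta+d)}$ if and only if, for some $\kappa>0$, $J\ge\kappa D^{2/r}$ on the domain of $H$.

(b) For $0\le\theta\le2$,
$$\mathcal R_{H_\theta}(T)\asymp\begin{cases}T^{-\frac{2\beta}{2\beta+d}}&\text{if }\theta\le\frac{2\beta+2d}{2\beta+d},\\[4pt] T^{-\frac{\theta\beta}{\beta+(\theta-1)(2\beta+d)}}&\text{otherwise.}\end{cases}$$

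No logarithm appears, even at the threshold.

## 6 CONCLUSION

For a fixed number of arms, the modulus $\Psi$ gives the minimax regret of every convex penalty up to constants, in the worst case over its linear part. The two sides of Theorem 2 still differ by a polynomial factor in $K$. We have not proved a matching lower bound when the curvature of $\rho$ varies with the context. Step 1 of the algorithm is an infinite-dimensional convex problem, and we make no claim about its computational cost.

## A PROOF OF THE SCALING LEMMA

**Proof of Lemma 1.** (i) Let $u^i=u+\frac i{2N}(v-u)$. Summation by parts gives
$$J_x(u,v)=\sum_{i=1}^{2N-1}\min(i,2N-i)\,J_x(u^{i-1},u^{i+1}).$$
The weights sum to $N^2$, so one of the pairs $(u^{i-1},u^{i+1})$ is suitable.

(ii) This pair satisfies $u_k'+v_k'\le2(u_k+v_k)$, so $D(u',v')\ge D(u,v)/(2N^r)$. Hence
$$N^2\psi_x(\delta)\ge\tfrac12N^{2-r}\delta D(u,v)-J_x(u,v).$$
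Take $N=\lceil(2a)^{s/2}\rceil$. Then $N^{2-r}\ge2a$ and $N^2\le4(2a)^s$, and the supremum over $u,v$ gives the first inequality.

For the second, evaluate the infimum defining $\Psi(n/a)$ at $a^{1/(s+q-1)}\delta$. The value is at most $2^{s+2}a^{2/q}\psi(\delta)+a^{2/q}\delta^{1-q}/n$. Minimize over $\delta$. ∎

## B PROOFS OF THE GENERAL RATE

Let $\mathcal P$ be the space of polynomials of degree less than $\beta$, and let $N_0$ be its dimension. By equivalence of norms,
$$\sup_{\mathcal X}\|\nabla P\|_2\le C\sup_{\mathcal X}|P|\qquad(P\in\mathcal P).\tag{4}$$
The polynomials in Assumption 1 are uniformly bounded on $\mathcal X$, so (4) shows that $\mathcal H$ is equicontinuous. We record three consequences of (2).

- Taking $\omega=0$ gives $W_\nu\le1$. Taking $f\equiv1$ and using Cauchy–Schwarz gives $W_\nu\ge(1+\int\nu)^{-1/2}>0$.
- The square root of the expression in braces is continuous in $x$, uniformly over the kernels for which it is finite. Thus $W_\nu$ is continuous, and the kernel in Step 3 can be chosen piecewise constant in $x$.
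- The expression in braces is jointly convex in $(\omega,\nu)$. Thus $W_\nu(x)^2$ is convex in $\nu$, and so is $W_\nu(x)^q$.

**Proof of Proposition 1.** Write $W=W_\nu$. On a dyadic cube of side $2^{-j}$, every $f\in\mathcal H$ is within $\epsilon_j=L_\beta d^{\beta/2}2^{-j\beta}$ of an element of $\mathcal P$. Put $t_j=\Lambda2^{-j\beta}$, where $\Lambda\ge1$ is a constant large enough that
$$\epsilon_j\le t_{j+1}/(6\sqrt{N_0}).$$
The sets $E_j=\{t_{j+1}<W\le t_j\}$, $j\ge0$, partition $\mathcal X$. Call a dyadic cube of generation $j$ *active* if it meets $E_j$. We bound the mass carried by each active cube, and then show that these cubes form a sparse family in the sense of dyadic harmonic analysis (see Lerner, 2013).

*Mass of an active cube.* Let $Q$ be active of generation $j$, let $A=Q\cap E_j$, and suppose that $\nu(A):=\int_A\nu>0$. Let $\mathcal K$ be the reproducing kernel of $\mathcal P$ in $L^2(A,\nu\,dx)$. It exists because a nonzero polynomial vanishes only on a null set. Since $\int_A\mathcal K(x,x)\nu(x)\,dx=N_0$, some $x\in A$ has $\mathcal K(x,x)\le N_0/\nu(A)$.

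The kernel $\omega=\mathcal K(x,\cdot)\,\nu\,\mathbf 1_A$ satisfies
$$\int\omega P=P(x)\quad(P\in\mathcal P),\qquad\int\frac{\omega^2}\nu\le\frac{N_0}{\nu(A)},\qquad\int|\omega|\le\sqrt{N_0},$$
the last by Cauchy–Schwarz. Its bias is therefore at most $(1+\sqrt{N_0})\epsilon_j\le t_{j+1}/3$. Consequently $t_{j+1}^2<W(x)^2\le t_{j+1}^2/9+N_0/\nu(A)$, which gives
$$\int_{Q\cap E_j}\nu\le2N_0\,t_{j+1}^{-2}.\tag{5}$$

*Total volume of the active cubes.* By (4) and scaling, there is an integer $j_0$ with the following property. Split any cube $Q$ into $2^{j_0d}$ equal subcubes and pick any point $y_i$ in each. Then $\sup_Q|P|\le2\max_i|P(y_i)|$ for all $P\in\mathcal P$. By Hahn–Banach, each $x\in Q$ has coefficients $c_i$ such that $\sum_i|c_i|\le2$ and $P(x)=\sum_ic_iP(y_i)$ on $\mathcal P$.

If $Q$ has generation $j$, it follows that $|f(x)-\sum_ic_if(y_i)|\le3\epsilon_j$ for $f\in\mathcal H$. Combine nearly optimal kernels at the points $y_i$ with the coefficients $c_i$. Minkowski's inequality gives
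$$W(x)\le2\max_iW(y_i)+t_{j+1}/2 .$$
If $Q$ is active, take $x\in Q\cap E_j$. Then $\max_iW(y_i)>t_{j+1}/4$ for every choice of the points. So there is a subcube $Q^\circ$, of generation $j+j_0$, on all of which $W>t_{j+1}/4$.

Let $j_1=\max(j_0,1+\lceil2/\beta\rceil)$. An active cube of generation at least $j+j_1$ contains a point where $W\le t_{j+1}/4$. It is not contained in $Q^\circ$, and being dyadic it is disjoint from $Q^\circ$. Each point thus belongs to at most $j_1$ of the sets $Q^\circ$, and
$$\sum_{Q\text{ active}}|Q|\le2^{j_0d}j_1.\tag{6}$$

*Conclusion.* Since $\beta(q-2)=d$, we have $t_j^q\,t_{j+1}^{-2}=C2^{-jd}$. By (5), $\int_{Q\cap E_j}\nu W^q\le C|Q|$ for each active cube of generation $j$. Sum over these cubes and apply (6). ∎

**Proof of Proposition 2.** We use the following theorem of Fan (1953). Let $\Pi$ be a convex set that is compact in a Hausdorff topology. Let $\Phi:\Pi\times\Pi\to\mathbb R$ be convex in its first variable, and concave and upper semicontinuous in its second. Then $\inf_p\sup_{p'}\Phi=\sup_{p'}\inf_p\Phi$.

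Let $\hat{\mathcal E}(p)=\int\hat G_x(p(x))\,dx$. This functional is convex, and it is lower semicontinuous in $L^2$ by Fatou's lemma. It is therefore weakly lower semicontinuous. The set $\Pi$ of policies with $\hat{\mathcal E}(p)\le\delta^{1-q}$ is nonempty, convex and weakly compact. Since $b^p$ is bounded and convex in $p$, Fan's theorem applies to
$$\Phi(p,p')=\hat{\mathcal E}(p)+\int\langle p',b^p\rangle-\hat{\mathcal E}(p').$$
By Proposition 1,
$$\Phi(p',p')=\frac{\delta^{1-q}}n\sum_k\int np_k'\,W_{np_k'}^q\le\frac{C_0K\delta^{1-q}}n .$$
Hence $\inf_p\sup_{p'}\Phi\le C_0K\delta^{1-q}/n$.

A measurable maximizer $u(x)$ in the definition of $g^p(x)$ satisfies $\hat G_x(u(x))\le\langle u(x),b^p(x)\rangle\le\delta^{1-q}$, so it lies in $\Pi$. Thus $\sup_{p'}\Phi(p,p')=V(p)$, which proves the claim.

Replacing $\hat\mu$ by $\hat\mu'$ changes $V(p)$ by at most $4\int\|\hat\mu(x)-\hat\mu'(x)\|_\infty dx$. By separability of $L^1$, the spare factor 2 in Step 1 lets us take the first suitable policy in a fixed countable list. The choice is then measurable in the data. ∎

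**Proof of Proposition 3.** Condition on the earlier epochs, and fix $x$ and $k$. The $M$ block estimates are independent, with mean $\int\omega\mu_k$ and variance at most $\int\omega^2/(np_k)$. Their mean squared error is therefore at most $2W_{np_k}(x)^2$.

Let $t\ge6$. Each block errs by more than $tW_{np_k}(x)$ with probability at most $2/t^2$. The median does so only if at least half of the blocks do, and clipping does not increase the error. Since $K\le2^M$,
$$\mathbb P(Z(x)>t)\le K2^M(2/t^2)^{M/2}\le(6/t)^M .$$
Integrate, using $M\ge rs+1$. ∎

We need a comparison between true and estimated gaps.

**Lemma 2.** Suppose that $|\langle\hat\mu(x)-\mu(x),u-p^\star(x)\rangle|\le\frac12G_x(u)+\xi$ for all $u\in\mathcal U_x$. Then
$$\hat G_x(p^\star(x))\le\xi,\qquad G_x\le2\hat G_x+2\xi,\qquad\hat G_x\le\tfrac32G_x+2\xi .$$

*Proof.* The difference $\hat G_x(u)-\hat G_x(p^\star(x))$ equals $G_x(u)+\langle\hat\mu(x)-\mu(x),u-p^\star(x)\rangle$. It lies between $\frac12G_x(u)-\xi$ and $\frac32G_x(u)+\xi$. Evaluating at a zero of $\hat G_x$ gives the first claim, and the other two follow. ∎

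**Proof of Proposition 4.** Let $\xi_m(x)\ge0$ be the smallest $\xi$ for which the hypothesis of Lemma 2 holds with $\hat\mu=\hat\mu^m$. Put $\Xi_m=\mathbb E\int\xi_m$. We omit $x$ from the notation.

*Initialization.* We have $|\hat\mu_k^0-\mu_k|\le1/2$. By (1) with $a=1$ and $w_k=1$, followed by (3),
$$|\langle\hat\mu^0-\mu,u-p^\star\rangle|\le\tfrac12G(u)+\tfrac12\varphi_0+\delta_0^{1-q}.$$
Hence $\Xi_0\le\gamma_0$.

*Recursion.* Let $\hat G$, $b$, $g$ and $Z$ be the quantities of epoch $m$. Apply (1) with $a=12Z$ and $w_k=W_{np^m_k}$. Then use (3), the definition of $g$, and Lemma 2:
$$\begin{aligned}12\,|\langle\hat\mu^{m+1}-\mu,u-p^\star\rangle|&\le(12Z)^r\delta_mD(u,p^\star)+\langle u+p^\star,b\rangle\\&\le G(u)+(12Z)^{rs}\varphi_m+\hat G(u)+\hat G(p^\star)+2g\\&\le\tfrac52G(u)+3\xi_m+2g+(12Z)^{rs}\varphi_m .\end{aligned}$$
This holds for all $u$ simultaneously, so $\xi_{m+1}\le\xi_m/4+g/6+CZ^{rs}\varphi_m$. Step 1 gives $\int g\le2C_0\gamma_m$. With Proposition 3, we obtain
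$$\Xi_{m+1}\le\tfrac14\Xi_m+C\gamma_m .$$
Multiplying by $2^{m+1}$ and summing gives $\sum_{m\le m'}2^m\Xi_m\le C\sum_{m\le m'}2^m\gamma_m$ for every $m'$.

*Regret.* Lemma 2 and Step 1 give $\mathbb E\,\mathcal E(p^m)\le4C_0\gamma_m+2\Xi_m$. Epoch $m$ lasts $M2^m$ rounds. It starts within the first $T$ rounds only if $M(2^m-1)<T$, which implies $2^m\le2T/M$. Summing over these epochs proves the claim. ∎

**Proof of Theorem 1.** We have
$$J_x(u,p^\star(x))=G_x(u)-2G_x\Big(\frac{u+p^\star(x)}2\Big)\le G_x(u).$$
By Lemma 1, condition (3) therefore holds with $\varphi_m(x)=2^{s+2}\psi_x(\delta_m)$. The default tuning gives $\gamma_m\le C\Psi(2^m/K)$.

Put $N=2T/M$. By Lemma 1 and $q>2$,
$$\sum_{2^m\le N}2^m\gamma_m\le C\Psi(N/K)\sum_{2^m\le N}2^m(N/2^m)^{2/q}\le CN\Psi(N/K).$$
Proposition 4 yields $R(T)\le C\Psi(2T/(MK))$. Since $M\le C\log K$, the monotonicity of $\Psi$ and Lemma 1 conclude the proof. ∎

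## C PROOFS OF SLOW, FAST AND INTERMEDIATE RATES

For $\kappa>0$, $\vartheta>1$ and $t\ge0$,
$$\delta t-\kappa t^\vartheta\le\delta(\delta/\kappa)^{1/(\vartheta-1)},\tag{7}$$
because the left side is negative when $t>(\delta/\kappa)^{1/(\vartheta-1)}$. Choosing $\delta$ so that the right side equals $\delta^{1-q}/n$ shows that
$$J_x\ge\kappa D^\vartheta\ \text{ for all }x\quad\Longrightarrow\quad\Psi(n)\le2\,(\kappa^{q-1}n^\vartheta)^{-1/(q\vartheta-q+1)}.\tag{8}$$
For $\vartheta=2/r$, the right side of (7) is $\kappa^{1-s}\delta^s$ and the bound in (8) is $2\kappa^{-1}n^{-2/q}$.

Write $\sigma_k=u_k+v_k$ and $\tau_k=|u_k-v_k|/\sigma_k\in[0,1]$, so that $D(u,v)=\sum_k\sigma_k\tau_k^r$. Between $u_k$ and $v_k$ we have $f_\theta''\ge\sigma_k^{\theta-2}$. The penalty $H_\theta$ therefore satisfies
$$J(u,v)\ge\tfrac14\sum_k\sigma_k^\theta\tau_k^2.\tag{9}$$

**Proof of Corollary 1.** (a) From $\psi(\delta)\le2\delta$ we get $\Psi(n)\le3n^{-1/q}$.

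(b) Hölder's inequality and $\sum_k\sigma_k=2$ give $D^{2/r}\le2\sum_k\sigma_k\tau_k^2$. By (9) with $\theta=1$, we get $J_x\ge\lambda D^{2/r}/8$. Apply (8) and (a).

(c) We have $J_x(u,v)\ge\zeta\|u-v\|_2^2/4\ge\zeta D(u,v)^2/(4K)$. Apply (8) with $\vartheta=2$, noting that $2/(q+1)=2\beta/(3\beta+d)$.

(d) We have $D(u,p^\star)\le K\eta^{1-r}\|u-p^\star\|_2^r$ and $G_x(u)\ge\frac\zeta2\|u-p^\star\|_2^2$. So $G_x(u)\ge\kappa D(u,p^\star)^{2/r}$ for some $\kappa>0$ independent of $x$. By (7), condition (3) holds with $\varphi_m=\kappa^{1-s}\delta_m^s$. Then $\gamma_m=(\kappa^{1-s}+K)2^{-2m/q}$, and Proposition 4 applies.

(e) As in (b), $\psi_x(\delta)\le\delta\min\{2,(8\delta/\lambda(x))^{s-1}\}$. After enlarging $A$, the margin condition holds for all $t>0$. Split $\mathcal X$ into $\{\lambda<\delta\}$ and the sets $\{2^j\delta\le\lambda<2^{j+1}\delta\}$ for $j\ge0$. This gives
$$\psi(\delta)\le CA\,\delta^{1+\alpha_0}\sum_{j\ge0}2^{j(\alpha_0-s+1)},$$
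and the series converges. Take $\delta=n^{-1/(q+\alpha_0)}$. ∎

**Proof of Proposition 5.** Let $x$ and $y$ lie in the same bin $Q$. Strong convexity gives
$$|\langle\mu(y)-\mu(x),u-p^\star(x)\rangle|\le\tfrac12G_x(u)+\|\mu(y)-\mu(x)\|_2^2/\zeta .$$
By Lemma 2, $G_y\le\frac32G_x+\mathcal O(B^{-2\beta})$.

Let $T_Q$ be the number of contexts in $Q$. Let $\tilde u$ and $\bar u$ be the averages of $e_{\pi_t}$ and of $p_t(X_t)$ over those rounds. Smoothness and strong convexity give
$$G_y(\tilde u)\le(1+S/\zeta)\,G_y(\bar u)+\langle\nabla G_y(p^\star(y)),\tilde u-\bar u\rangle+S\|\tilde u-\bar u\|_2^2 .$$
Given all the contexts, $\tilde u-\bar u$ is an average of martingale differences. It has mean zero and second moment at most $1/T_Q$. Moreover, convexity gives
$$G_y(\bar u)\le\frac3{2T_Q}\sum_{t:\,X_t\in Q}G_{X_t}(p_t(X_t))+\mathcal O(B^{-2\beta}).$$
Use these bounds on the event $T_Q\ge T/(2B^d)$. Its complement has probability at most $4B^d/T$ by Chebyshev's inequality, and $G_y$ is uniformly bounded. Integrate over $y\in Q$, sum over the bins, and take expectations. ∎

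## D PROOFS OF LOWER BOUNDS

**Proof of Proposition 6.** Fix a smooth function $\phi$ with values in $[0,1]$, supported in $(0,1)^d$ and equal to 1 on $[1/4,3/4]^d$. Partition $\mathcal X$ into cubes $Q$ of side $h$, and let $\phi_Q$ be the rescaled copy of $\phi$ on $Q$. For a family $\iota=(\iota_Q)$ of bits, consider Bernoulli losses with means
$$\mu_k=\tfrac12+w-2w\sum_Q\iota_Q\phi_Q,\qquad\mu_j=\tfrac12\quad(j\ne k).$$
These means lie in $[1/4,3/4]$. By Taylor's formula they belong to $\mathcal H$ when $w\le c_0h^\beta$, for some $c_0=c_0(\beta,d,L_\beta)>0$.

If $w\le c_0$, take $1/h=\lfloor(c_0/w)^{1/\beta}\rfloor$. Otherwise take $h=1$ and replace $\phi$ by the constant 1. In both cases $|Q|\le Cw^{d/\beta}$.

Fix a cube $Q$ and all the other bits. For $i\in\{0,1\}$, let $\mathbb P_i$ and $G^i$ be the law of the observations and the gap when $\iota_Q=i$. Put $\bar p=T^{-1}\sum_tp_t$ and
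$$U_i=\int_QG_x^i(\bar p(x))\,dx\ge0 .$$
Comparing any $y\in\Delta^K$ with $u$ and with $v$, and using $F\ge0$, gives
$$G_x^0(y)\ge w(y_k-u_k-\ell/4)\ \text{ on }Q,\qquad G_x^1(y)\ge w(v_k-y_k-\ell/4)\ \text{ where }\phi_Q=1.\tag{10}$$
Hence $U_0+U_1\ge2^{-d-1}w\ell|Q|$ for every outcome.

We claim that $\mathbb E_0U_0+\mathbb E_1U_1\ge cw\ell|Q|$. This is clear if $\mathbb E_0U_0>w\ell|Q|/2$. Otherwise, (10) gives $\mathbb E_0\int_Q\bar p_k\le v_k|Q|$. Under $\mathbb P_0$, arm $k$ is then pulled in $Q$ at most $Tv_k|Q|$ times in expectation. Each such pull contributes at most $(2w)^2/(3/16)\le22w^2$ to the KL divergence, and other pulls contribute nothing. Thus
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le22w^2Tv_k|Q|\le CTv_kw^q\le C .$$
The Bretagnolle–Huber inequality states that $\int\min(d\mathbb P_0,d\mathbb P_1)\ge\frac12e^{-\mathrm{KL}(\mathbb P_0\|\mathbb P_1)}$ (Tsybakov, 2009, Lemma 2.6). The claim follows from
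$$\mathbb E_0U_0+\mathbb E_1U_1\ge\int(U_0+U_1)\min(d\mathbb P_0,d\mathbb P_1).$$
Averaging over $\iota$ and summing over $Q$ shows that the mean of $\bar R(T)$ over these instances is at least $cw\ell$. ∎

**Proof of Theorem 2.** The upper bound follows from Theorem 1 and Lemma 1, since $\Psi$ does not depend on the linear term. It remains to prove the lower bound for $\bar R$ with a constant $z$.

*Choice of a scale.* Since $T\psi(1)\ge1$, continuity gives $\delta\in(0,1]$ with
$$\psi(\delta)=\delta^{1-q}/T=:\gamma .$$
Then $\Psi(T)\le2\gamma$. Choose $u,v$ in the domain of $H$ with $\delta D(u,v)-J(u,v)\ge\gamma/2$. In particular $J(u,v)\le\delta D(u,v)$, and Lemma 1 gives
$$\gamma/2\le\delta D(u,v)\le2\delta D(u,v)-J(u,v)\le\psi(2\delta)\le4^{s+1}\gamma .$$

*Choice of an arm.* Let $D_k$ be the largest term of $D(u,v)$. Exchanging $u$ and $v$ if necessary, assume that $\ell_0=v_k-u_k>0$. Put
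$$\sigma=u_k+v_k,\qquad w=\frac\delta4\Big(\frac{\ell_0}\sigma\Big)^{r-1}\le\frac14 .$$
Then $w\ell_0=\delta D_k/4$. Using $q(r-1)=r$, we obtain
$$w\ell_0\ge\frac\gamma{8K},\qquad J(u,v)\le4Kw\ell_0,\qquad T\sigma w^q\le T\delta^qD_k=\frac{\delta D_k}\gamma\le4^{s+1}.$$
Apply Lemma 1(i) with $N=32K$. It gives $u',v'$ such that
$$\ell:=v_k'-u_k'=\ell_0/N,\qquad v_k'\le\sigma,\qquad J(u',v')\le w\ell/8 .$$

*Choice of the linear term.* The function $H$ is the supremum of its affine minorants. Choose one that is within $w\ell/16$ of $H$ at $(u'+v')/2$. Subtract it from $H$, and then subtract the minimum of the result. This gives $F=H+\langle z,\cdot\rangle+z_0$ with $\min F=0$ and
$$F(u')+F(v')=J(u',v')+2F\Big(\frac{u'+v'}2\Big)\le\frac{w\ell}4 .$$
Proposition 6 applies to $u',v'$. Every algorithm therefore has, on some instance,
$$\bar R(T)\ge cw\ell\ge\frac{c\gamma}{256K^2}\ge\frac{c\,\Psi(T)}{512K^2}.\qquad∎$$

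**Proof of Corollary 2.** By Theorem 2, it suffices to estimate $\Psi$. Lemma 1 gives, for $n\ge1$,
$$\Psi(n)\ge2^{-s-2}\Psi(1)\,n^{-2/q},\qquad\Psi(1)\ge\min(\psi(1),1)>0.\tag{11}$$
Young's inequality gives $n^{-1/q}D^{1/r}\le\delta D+\delta^{1-q}/n$ for all $\delta>0$. Hence every pair in the domain of $H$ satisfies
$$\Psi(n)\ge n^{-1/q}D(u,v)^{1/r}-J(u,v).\tag{12}$$

(a) Sufficiency follows from (8) and (11). Conversely, the fast rate and the monotonicity of $\Psi$ give some $A\ge1$ with $\Psi(n)\le An^{-2/q}$ for all real $n\ge1$. For $u\ne v$, choose $n$ in (12) so that $n^{-1/q}=D(u,v)^{1/r}/(2A)\le1$. This gives $J(u,v)\ge D(u,v)^{2/r}/(4A)$.

(b) Let $\vartheta=\max(\theta,2/r)\le2$. Since $\sigma_k\le2$, $\tau_k\le1$ and $r\vartheta\ge2$, we have $(\sigma_k\tau_k^r)^\vartheta\le4\sigma_k^\theta\tau_k^2$. By (9), $D^\vartheta\le16KJ$. So (8) gives $\Psi(n)=\mathcal O(n^{-\vartheta/(q\vartheta-q+1)})$, which is the stated rate in both cases.

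If $\theta\le2/r$, the matching lower bound is (11). If $\theta>2/r$, take $u=e_2$ and $v=(1-t)e_2+te_1$ with $0<t\le1/2$. Then $D(u,v)\ge t$ and $J(u,v)\le C_\theta t^\theta$, for a constant depending only on $\theta$. For large $n$, choose $t$ with $t^{\theta-1/r}=n^{-1/q}/(2C_\theta)$. Then (12) gives
$$\Psi(n)\ge C_\theta t^\theta\asymp n^{-\theta/(q\theta-q+1)}.\qquad∎$$
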